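# Exact Minimax Risk and Adaptive Estimation in Random Design Regression with Correlated Errors of Small Leverage

Claude

*Autonomous unpublished manuscript*

**Abstract:** We find the asymptotic minimax integrated risk, including its constant, for estimating the shape of a regression function in a Sobolev ellipsoid of smoothness above 1/2. The covariates are independent with a known common distribution, and the errors are normal with covariance matrix $\Sigma$. This matrix need not be block diagonal, stationary or invertible; we require that the risk and the largest leverage be polynomially small. The risk is the solution $\rho$ of $\rho=\mathcal P\{\operatorname{tr}(\Sigma+\rho I)^{-1}\}$, where $\mathcal P(\nu)$ is Pinsker's risk for $\nu$ independent observations. It is attained by a penalized quasi-likelihood estimator. Under a stronger leverage condition, a data-driven estimator attains the same constant when the smoothness is unknown and $\Sigma$ is an unknown member of a parametric family.

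## 1. Introduction

This paper concerns the regression model

$$Y_a=m(X_a)+e_a,\qquad a=1,\dots,N,\tag{1}$$

where the $X_a$ are independent and identically distributed, and $e=(e_1,\dots,e_N)^t$ is independent of them, with mean zero and covariance matrix $\Sigma=\Sigma_N$. Repeated measures give the special case $a=(i,j)$, $N=nJ$ and $e_{ij}=\alpha_i+\varepsilon_{ij}$.

For that case, Ruckstuhl, Welsh and Carroll (2000) found the pooled estimator, which ignores the dependence, hard to improve; see also Lin and Carroll (2000). Their local linear quasi-likelihood estimator did worse, and their two-step estimator reduced the variance but not necessarily the bias. They also observed that different parametric models suggest different answers to the underlying question: how much is the covariance structure worth, when any estimator may be used?

For clusters of fixed size, Wang (2003) constructed a kernel estimator that does profit from the correlation, and Chen, Fan and Jin (2008) obtained linear minimax efficiency. For more general dependence, Yang (2001) gave conditions under which the minimax rate is the worse of the rate for independent errors and the rate for estimating the mean. Kulik and Raimondo (2009) showed that long memory does not affect the rate for the shape $m-Em(X)$, and Comte and Neubert (2026) bounded the risk of weighted projection estimators under common noise. We know of no earlier evaluation of the minimax constant for a general covariance matrix.

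Write $m=\mu+\sum_{k\ge1}\theta_k\varphi_k$ in an orthonormal system, and let $\Theta=\{\theta:\sum k^{2s}\theta_k^2\le L^2\}$. In white noise with variance $1/\nu$, the minimax risk over $\Theta$ is asymptotic to

$$\mathcal P(\nu)=(c_sL^2\nu^{-2s})^{1/(2s+1)},\qquad c_s=(2s+1)\{s/(s+1)\}^{2s}$$

(Pinsker (1980)). Our main result is that, for normal errors and under C-1 to C-3 below, the minimax risk in (1) is asymptotic to the solution $\rho_N$ of

$$\rho=\mathcal P\{\nu(\rho)\},\qquad \nu(\rho)=\operatorname{tr}(\Sigma+\rho I)^{-1}.\tag{2}$$

A linear model with one standardized regressor would suggest the effective sample size $\operatorname{tr}\Sigma^{-1}$. In the nonparametric problem, the part of $m$ that has not been learned acts as extra white noise, with variance equal to the risk. This correction can change the order of the risk as well as its constant.

In Section 2 we evaluate the loss of a class of quasi-likelihood estimators, with the error vector held fixed. Section 3 contains the minimax theorem and examples. In Section 4 we choose the working covariance and the amount of smoothing from the data.

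Several of the ideas have precedents. A fixed point like (2) appears, for independent errors, in Sollich's (1999) approximation to Gaussian process learning curves. Donoho, Johnstone, Maleki and Montanari (2011) combined minimax denoising risks with fixed point equations in compressed sensing. Atanasov, Zavatone-Veth and Pehlevan (2024) derived the counterpart of our loss formula for ridge regression with correlated samples and a Gaussian design matrix. Risk estimation from debiased coefficients was used by Bayati, Erdogdu and Montanari (2013). In (1), each row of the design matrix is a function of a single covariate, so calculations for Gaussian matrices do not apply directly.

We use the following conditions.

**C-1** The $X_a$ are independent with common law $P$, and are independent of $e$. The known functions $1,\varphi_1,\varphi_2,\dots$ are orthonormal in $L^2(P)$, and $\sup_x\sum_{k\le K}\varphi_k^2(x)\le C_0K$ for all $K$.

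**C-2** $\mu\in\mathbb R$ and $\theta\in\Theta$, where $s>1/2$ and $L>0$ are fixed.

**C-3** For some $\eta_0>0$ and all large $N$,
$$\rho_N\le N^{-\eta_0},\qquad \max_a\ \rho_N\{(\Sigma+\rho_NI)^{-1}\}_{aa}\le N^{-\eta_0}.$$

Condition C-1 covers the cosine, trigonometric and Haar systems with uniform covariates. We call the diagonal elements in C-3 the leverages. For normal errors the $a$th leverage is at most $\rho_N/(\rho_N+\sigma_a^2)$, where $\sigma_a^2$ is the variance of $e_a$ given the other errors.

Equation (2) can be written as $\rho\{\rho\nu(\rho)\}^{2s}=c_sL^2$. Since $\rho\nu(\rho)$ is nondecreasing and at most $N$, the solution is unique and $\rho_N\ge c_sL^2N^{-2s}$. We put

$$\nu_N=\nu(\rho_N),\qquad K_*=(1+1/s)\rho_N\nu_N,\qquad\text{so that}\quad L^2K_*^{-2s}=\rho_N/(2s+1).\tag{3}$$

Matrix norms are operator norms, $\preceq$ is the usual order on symmetric matrices, and $\mathbf 1$ is the vector of ones.

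## 2. Quasi-Likelihood Estimation

A *rule* consists of a nonnegative definite $N\times N$ matrix $W$ and shrinkage weights $w_1,\dots,w_K$. Put $w_k=0$ for $k>K$, $d_1=\sum w_k$ and $d_2=\sum w_k^2$. Fix $\eta>0$, $\bar s>0$ and integers $\bar K=\bar K_N$, and let $\epsilon=1/\log N$. We call the rule *regular* if

$$\begin{gathered}\operatorname{tr}W=1,\qquad W\mathbf 1=0,\qquad \bar K\max_aW_{aa}\le N^{-\eta},\qquad d_1\|W\|\le1-\epsilon,\\ N^\eta\le K\le\bar K,\qquad \epsilon\le w_k\le1-\tfrac12(k/K)^{\bar s}\quad(k\le K).\end{gathered}\tag{4}$$

Let $\Phi$ be the $N\times K$ matrix with elements $\varphi_k(X_a)$, and define

$$V=W(I-d_1W)^{-1},\qquad \Lambda=\operatorname{diag}\{(1-w_k)/w_k\},\qquad \hat\theta=(\Lambda+\Phi^tV\Phi)^{-1}\Phi^tVY.$$

This is the penalized quasi-likelihood estimator with working inverse covariance $V$. We extend $\hat\theta$ by zeros. Then $\ell=\|\hat\theta-\theta\|^2$ is the integrated squared error for the shape of $m$. The pooled estimator corresponds to $W=(I-\mathbf 1\mathbf 1^t/N)/(N-1)$.

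Define weighted residuals and pseudo-observations by

$$r=V(Y-\Phi\hat\theta),\qquad z=\hat\theta+\Phi^tr.$$

The estimating equation says that $\hat\theta_k=w_kz_k$. Thus $\hat\theta$ is the fixed point of a two-step scheme, which corrects a pilot estimate by weighted residuals and then smooths. The adjustment from $W$ to $V$ makes $z$ nearly unbiased.

The next result is proved in Appendix A.2.

**Theorem 1.** *Assume C-1 and C-2, let the rule be regular, and fix any $e\in\mathbb R^N$. Define $B=\sum_{k\ge1}(1-w_k)^2\theta_k^2$ and*

$$R=\frac{B+d_2\|We\|^2}{1-d_2\operatorname{tr}W^2},\qquad p^\circ=N^{\eta/2}\bar K\max_a(Ve)_a^2,\qquad S=R+p^\circ+\bar K^{-2s}.$$

*There is $c>0$ such that, for large $N$, $|\ell-R|\le N^{-c}S$ with probability at least $1-\exp(-N^c)$. The constant $c$ and the threshold for $N$ depend only on $s,L,C_0,\eta$ and $\bar s$.*

The probability here refers to the covariates alone. The term $p^\circ$ allows for a few weighted errors dominating the rest. The formula for $R$ is equivalent to

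$$R=B+d_2(\|We\|^2+R\operatorname{tr}W^2).$$

This is the risk of the filter $w$ in white noise, at a noise level that includes the estimator's own error. Among matrices of unit trace, $\operatorname{tr}\{W(\Sigma+\rho I)W\}$ is smallest when $W\propto(\Sigma+\rho I)^{-1}$, and it then equals $1/\nu(\rho)$. This leads to (2).

## 3. Minimax Estimation

### 3.1. The minimax risk

Let $M_0=(\Sigma+\rho_NI)^{-1}$ and $M_1=M_0-M_0\mathbf 1\mathbf 1^tM_0/(\mathbf 1^tM_0\mathbf 1)$. We use the rule

$$W=M_1/\operatorname{tr}M_1,\qquad K=\lfloor(1-\epsilon^{1/2})K_*\rfloor,\qquad w_k=\max\{1-(k/K)^s,\epsilon\}.\tag{5}$$

In Appendix A.3 we prove that no estimator, linear or not, has a smaller asymptotic maximum risk.

**Theorem 2.** *Assume C-1 to C-3, and let $e$ be normal. Then*

$$\inf_{\tilde\theta}\ \sup_{\mu\in\mathbb R,\ \theta\in\Theta}E\|\tilde\theta-\theta\|^2=\{1+o(1)\}\rho_N,$$

*where the infimum is over all estimators. The rule (5) has maximum risk $\{1+o(1)\}\rho_N$ under every error distribution with mean zero and covariance $\Sigma$. If in addition $\operatorname{var}(N^{-1}\sum e_a)=o(\rho_N)$, both statements hold for estimating $m$ itself in $L^2(P)$, with $\mu$ estimated by the mean residual.*

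Within C-3, therefore, the risk depends on $\Sigma$ only through its eigenvalues.

### 3.2. Examples

If $\operatorname{tr}\Sigma=O(N)$, Jensen's inequality gives $\rho_N=O(N^{-2s/(2s+1)})$, so only the leverages need to be checked.

*Variance components.* In the model of Ruckstuhl, Welsh and Carroll, with $J$ and the variances fixed, C-3 holds and $\nu_N\sim Nv_d$, where

$$v_d=\sigma_\varepsilon^{-2}\{1-\sigma_\alpha^2/(\sigma_\varepsilon^2+J\sigma_\alpha^2)\}.$$

So the optimal noise variance is $1/v_d$, as in Wang's variance formula, while the pooled rule works at $\sigma_\alpha^2+\sigma_\varepsilon^2$. In any balanced nested or crossed design, the leverages are all equal to $\rho_N\nu_N/N$. Hence C-3 holds whenever $N^c\le K_*\le N^{1-c}$ for some $c>0$, however the group sizes and variance components vary with $N$.

*Stationary errors.* Suppose that $\Sigma_{ab}=(2\pi)^{-1}\int_{-\pi}^{\pi}f(u)\cos\{(a-b)u\}\,du$. The inverse of a compression of a positive operator is at most the compression of its inverse. So each leverage is at most $(2\pi)^{-1}\int\rho_N/(f+\rho_N)$, and C-3 holds if $\int f^{-c}<\infty$ for some $c>0$. This allows long memory and spectral zeros of any finite order.

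*Repeated increments.* Suppose that each of $n$ subjects is read on $J+1$ occasions, with independent errors of variance $\sigma^2$, and that $Y_{ij}$ is the change between successive readings. The blocks of $\Sigma$ have spectrum $f(u)=4\sigma^2\sin^2(u/2)$. The leverages are therefore at most $\rho_N^{1/2}/(2\sigma)$, and C-3 holds for all $n$ and $J$.

The eigenvalues are $4\sigma^2\sin^2\{j\pi/(2J+2)\}$, each repeated $n$ times. As $J\to\infty$ and $\rho\to0$, the partial fraction expansion of $\coth$ gives

$$\nu(\rho)\sim\frac{N}{2\sigma\rho^{1/2}}\Big(\coth u-\frac1u\Big),\qquad u=J\rho^{1/2}/\sigma.$$

For small $u$ this is asymptotic to $NJ/(6\sigma^2)\sim\operatorname{tr}\Sigma^{-1}$. If instead $JN^{-s/(s+1)}\to\infty$, then $\nu_N=o(\operatorname{tr}\Sigma^{-1})$ and

$$\rho_N\sim\{c_sL^2(2\sigma/N)^{2s}\}^{1/(s+1)}.$$

For instance, take uniform covariates on $[0,1]$, the cosine system and the class $\int(m')^2\le1$, with $J/n\to\infty$. The minimax risk for the shape is then asymptotic to $\sqrt3\,\sigma/(\pi N)$.

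## 4. Estimation with Unknown Variance Components and Smoothness

The rule (5) depends on $\Sigma$, $s$ and $L$. We now choose among rules without estimating any of these. List $n_0$ regular rules so that $K_1\le\dots\le K_{n_0}$, and let $p_i=N^{\eta/2}\bar K\max_ar_{ia}^2$. For $i\le j$, define

$$C_{ij}=\|\hat\theta_i-z_j\|^2-\|\hat\theta_j-z_j\|^2+2(d_{1i}r_i-d_{1j}r_j)^tr_j+p_i-p_j,\qquad C_{ji}=-C_{ij}.$$

Let $\hat\imath$ minimize $\max_jC_{ij}$. This is a pairwise version of Mallows' criterion, in which inner products of weighted residuals take the place of the error variance.

**Theorem 3.** *Assume C-1 and C-2, and let $\log n_0\le N^{o(1)}$. There is $c>0$ such that, for large $N$ and every fixed $e\in\mathbb R^N$, with probability at least $1-\exp(-N^c)$,*

$$\ell_{\hat\imath}\le(1+N^{-c})\min_i(\ell_i+p_i)+N^{-c}\bar K^{-2s}.$$

To apply this, let $\mathcal C_N$ be a finite set of covariance matrices with $\log|\mathcal C_N|\le N^{o(1)}$. Form the rule (5) for every $\Sigma_0\in\mathcal C_N$ and all multiples $s_0\in[1/2,\bar s]$ and $L_0\in(0,N]$ of $1/N$. Keep those rules that are regular. Let $\hat\theta_{\rm ad}$ be the selected estimator, projected on the ball of radius $N$.

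**Theorem 4.** *Assume C-1 and C-2 with $s<\bar s$. Let $e$ be normal, with $\min_{\Sigma_0\in\mathcal C_N}\|\Sigma_0-\Sigma\|=o(\rho_N)$. Suppose that, for large $N$,*

$$2N^\eta\le K_*\le\bar K/2,\qquad \bar K\max_a\{(\Sigma+\rho_NI)^{-1}\}_{aa}\le N^{-\eta}\nu_N/2.\tag{6}$$

*Then C-3 holds, and $\sup_{\mu,\theta}E\|\hat\theta_{\rm ad}-\theta\|^2=\{1+o(1)\}\rho_N$.*

Both results are proved in Appendix A.4. It suffices for $\mathcal C_N$ to be an $N^{-2\bar s}$-net of a family containing $\Sigma$. Such nets have polynomial size for models with finitely many bounded variance components or moving average coefficients, including zero components and unit roots.

Suppose that the diagonal elements in (6) are $O(\nu_N/N)$, as in balanced designs. With $\bar K=\lfloor N^{1-2\eta}\rfloor$, condition (6) then holds whenever $N^{2\eta}\le K_*\le N^{1-3\eta}$.

## 5. Discussion

Under our conditions, the value of the covariance structure is summarized by the single number $\nu_N$. With clusters of fixed size and fixed positive variances, it agrees with the information in a linear model. In general it also depends on the function class, because a better estimate of $m$ reveals more of the errors, and this in turn improves the estimate.

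The leverage condition cannot simply be dropped. Take $\Sigma=0$, the Haar system and $N=8k$, with $k$ a power of two. Then $\rho_N=c_sL^2N^{-2s}$. With probability tending to $\exp(-8)$, no covariate falls in the support of $\varphi_k$, and the functions $\pm Lk^{-s}\varphi_k$ cannot be distinguished. The minimax risk is thus at least $\{\exp(-8)+o(1)\}64^sL^2N^{-2s}$, which exceeds $10\rho_N$ when $s=3$.

We have not treated pointwise loss, an unknown covariate distribution, or covariates that are dependent within subjects. The lower bound uses normality, and particular non-normal error laws may allow a smaller risk.

## Appendix

### A.1. Two lemmas

Call an event *overwhelming* if its probability is at least $1-\exp(-N^c)$ for some $c>0$ and all large $N$. Write $A\prec B$, or $A=O_\prec(B)$, if $\{\|A\|\le N^tB\}$ is overwhelming for every $t>0$. All such statements are uniform in the rule, $\theta$ and $e$. For a regular rule, $\bar K\le N$, $W\preceq V\preceq W/\epsilon$, $W=V(I+d_1V)^{-1}$, and

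$$1\le\operatorname{tr}V\le1/\epsilon,\qquad\|V\|\prec1/K,\qquad\bar K\max_aV_{aa}\prec N^{-\eta},\qquad\|\Lambda\|\le1/\epsilon.\tag{7}$$

We use the matrix Bernstein inequality (Tropp (2012), Theorem 1.6). Let $M_a$ be independent centred $p\times q$ matrices with $\|M_a\|\le b$, such that $\sum EM_aM_a^t$ and $\sum EM_a^tM_a$ have norm at most $v$. Then

$$\Pr\Big(\Big\|\sum M_a\Big\|\ge t\Big)\le(p+q)\exp\{-t^2/(2v+2bt/3)\}.$$

In particular, $\sum M_a\prec v^{1/2}+b$ when $p+q=O(N)$.

Put $\beta=N^{-\eta/5}$ and $g=N^\gamma$, where $\gamma>0$ will be small. A *system* consists of a centred function $\psi(X)\in\mathbb R^p$ with covariance $\Psi$, fixed vectors $u_1,\dots,u_N\in\mathbb R^q$ with $\Omega=\sum u_au_a^t$, and a symmetric $p\times p$ matrix $D$. We require that $p+q=O(N)$ and

$$\begin{gathered}\|\Psi\|\le1,\qquad\operatorname{tr}\Omega\le g,\qquad\|\Omega\|\operatorname{tr}\Psi\le g,\qquad\|\Omega\|\le\beta^2,\\ \sup_{x,a}\|\psi(x)\|\|u_a\|\le\beta,\qquad g^{-1}I\preceq D\preceq gI.\end{gathered}\tag{8}$$

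Take one or two systems, indexed by $i$ and based on the same covariates. Regard all their spaces $\mathbb R^p$ and $\mathbb R^q$ as orthogonal summands of one space. Define

$$\mathcal D=\bigoplus_i(D^i\oplus I),\qquad A_a=\sum_i\{\psi^i(X_a)(u_a^i)^t-u_a^i\psi^i(X_a)^t\},\qquad A=\sum_aA_a,\qquad G=(\mathcal D+A)^{-1}.$$

With $\Psi^{ij}=E\psi^i(\psi^j)^t$ and $\Omega^{ij}=\sum_au_a^i(u_a^j)^t$, let

$$\mathcal S(M)=\sum_{i,j}\{\operatorname{tr}(M\Psi^{ji})\Omega^{ij}+\operatorname{tr}(M\Omega^{ji})\Psi^{ij}\}.$$

The numbers $x_i=E\operatorname{tr}(\Psi^{ii}G)$ and $y_i=E\operatorname{tr}(\Omega^{ii}G)$ are nonnegative, because $G+G^t$ is positive definite. Since $G$ does not connect different systems,

$$H:=\mathcal D+\mathcal S(EG)=\bigoplus_i\{(D^i+y_i\Psi^i)\oplus(I+x_i\Omega^i)\}.$$

The following lemma is an instance of universality for sums of small independent matrices; compare Brailovskaya and van Handel (2024). Its last assertion is analogous to the second-order Stein formula of Bellec and Zhang (2021).

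**Lemma 1.** *There is an absolute constant $C$ such that the following holds for small enough $\gamma$, with $\Delta=g^C\beta^{1/2}$. For large $N$, $\|EG-H^{-1}\|\le\Delta$. Moreover, let $b$ and $v$ be fixed vectors of norm at most $g^2$, and let $T$ be a fixed symmetric matrix of norm at most $g$. Put $\xi=Gb$ and $\zeta=b-H\xi$. Then the inequalities*

$$|v^t\zeta|\le\Delta,\qquad|\zeta^tT\zeta-\xi^t\mathcal S(T)\xi|\le\Delta$$

*hold on an overwhelming event.*

*Proof.* By homogeneity, assume that $b$, $v$ and $T$ have norm at most one. The constant $C$, also in $\Delta$, may grow from line to line. Since $A$ is antisymmetric, $\|G\|\le g$, and this remains true if summands are deleted or replaced. A subscript $a$ on $G$, $\xi$ or a function of them means that $A_a$ is deleted, and $A_a'$ is an independent copy of $A_a$. The resolvent identity gives

$$G=G_a-G_aA_aG,\qquad\xi=\xi_a-GA_a\xi_a,\qquad\xi_a=\xi+G_aA_a\xi.\tag{9}$$

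By (8), $\|A_a\|\le\beta$ and $\|\sum EA_a^tA_a\|\le g$. So $\omega_0=\|\sum A_a^tA_a\|$ is always at most $N$. By Bernstein's inequality, it exceeds $2g$ with probability $O(N)\exp(-c/\beta^2)$.

*Step 1: concentration.* Let $F=f(\xi)$, where $f(\xi)=\xi^tT\xi+v^t\xi$, and let $F'$ be its value when $A_a'$ replaces $A_a$. With $q_a=G_a^t\nabla f(\xi_a)$, (9) yields

$$F'-F_a=-q_a^tA_a'\xi_a+O(g^C\beta\|A_a'\xi_a\|).$$

In particular, $F$ changes by at most $g^C\beta$ when $X_a$ alone varies.

The vectors $q_a$ and $\xi_a$ are within $g^C\beta$ of $q=G^t\nabla f(\xi)$ and $\xi$. Since $\|\Psi^i\|\le1$, the mean square over $A_a'$ of the first term is at most

$$g^C\sum_i\{(q^tu_a^i)^2+(\xi^tu_a^i)^2+\beta^2\|u_a^i\|^2\}.$$

Its sum over $a$ is at most $g^C\beta^2$. For the second term, use $\|A_a'\xi_a\|\le\|A_a'\xi\|+g\beta\|A_a\xi\|$. Writing $\operatorname{var}_a$ for the variance over $X_a$ alone, we obtain

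$$\sum_a\operatorname{var}_a(F)\le g^C\beta^2(1+\omega_0).$$

We now use the entropy method, as in Maurer (2012). Let $\operatorname{Ent}(Q)=EQ\log Q-EQ\log EQ$. If the range of $Q$ has length at most one, then

$$\operatorname{Ent}(\exp Q)\le\operatorname{cov}(Q,\exp Q)\le3\operatorname{var}(Q)E\exp Q.$$

Entropy under a product measure is at most the expected sum of the one-coordinate entropies. Hence, for $|\lambda|\le\lambda_0=g^{-C'}/\beta$ with $C'$ a large absolute constant,

$$\operatorname{Ent}(\exp\lambda F)\le3\lambda^2E\Big\{\exp(\lambda F)\sum_a\operatorname{var}_aF\Big\}\le g^C\beta^2\lambda^2E\exp\lambda F.$$

In the last step the event $\omega_0>2g$ is negligible, because $\exp\lambda F$ varies by a factor of at most $\exp(1/\beta)$.

The left side, divided by $\lambda^2E\exp\lambda F$, is the derivative of $\lambda^{-1}\log E\exp\lambda F$. Integration gives $E\exp\{\pm\lambda_0(F-EF)\}\le3$. So $|F-EF|\le\Delta$ with probability at least $1-6\exp(-\beta^{-1/2})$. By the singular value decomposition and Jensen's inequality, the same holds for $F=\operatorname{tr}(MG)$ when $M$ has nuclear norm at most one.

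*Step 2: the covariance map.* Let $\mathcal S'(M)=\sum_aE'(A_a')^tMA_a'$, where $E'$ averages over the copies only. Multiplying out gives

$$\mathcal S'(M)=\mathcal S(M)-\sum_{i,j}(\Omega^{ij}M^t\Psi^{ij}+\Psi^{ij}M^t\Omega^{ij}).$$

The last sum has norm at most $8\beta^2\|M\|$. By (8) and the Cauchy–Schwarz inequality, the nuclear norm of $\Psi^{ji}$ times $\|\Omega^{ij}\|$ is at most $g$. The same holds with $\Psi$ and $\Omega$ interchanged. Thus $\|\mathcal S(M)\|\le8g\|M\|$. For fixed $M$ of norm at most $g^C$, Step 1 shows that

$$\|\mathcal S'(MG)-\mathcal S(M\,EG)\|\le\Delta\tag{10}$$

on an overwhelming event. The left side is always at most $g^C$.

*Step 3: integration by parts.* Let $\chi=v+M\xi$, with $M$ as in (10). By (9),

$$\chi^tA_a\xi=\chi_a^tA_a\xi_a+(A_a\chi_a)^tG_aA_a\xi_a-(A_a\xi_a)^tMG_aA_a\xi_a+O\{g^C\beta(\|A_a\xi\|^2+\|A_a\chi\|^2)\}.$$

The first term has mean zero. In the next two, we may replace $A_a$ by $A_a'$ without changing the expectation. Restoring $G,\xi,\chi$ in place of $G_a,\xi_a,\chi_a$ then costs at most

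$$g^C\beta(\|A_a'\xi\|^2+\|A_a'\chi\|^2+\|A_a\xi\|^2).$$

The expected sum of all the errors is at most $g^C\beta(g+E\omega_0)$. With (10), this gives

$$E\chi^tA\xi=E\chi^t\mathcal S(EG)\xi-E\xi^t\mathcal S(M\,EG)\xi+O(\Delta).$$

Since $\zeta=A\xi-\mathcal S(EG)\xi$, we have

$$E\chi^t\zeta=-E\xi^t\mathcal S(M\,EG)\xi+O(\Delta).$$

Taking $M=0$ and varying $v$ and $b$ shows that $\|I-H\,EG\|\le\Delta$. As $\|H^{-1}\|\le g$, the first assertion follows. Taking $\chi=T\zeta$, so that $M=-TH$, gives $E\zeta^tT\zeta=E\xi^t\mathcal S(T)\xi+O(\Delta)$. Step 1 allows us to remove the expectations. ∎

From now on, fix $\gamma$ so small that $\Delta\le g^{-3}$, and put $\kappa=1/g$.

**Lemma 2.** *For a regular rule, $(\Lambda+\Phi^tV\Phi)^{-1}\prec1$.*

*Proof.* Let $v_a$ be the columns of $V^{1/2}$. The matrix $V^{1/2}\Phi$ is a sum of independent centred matrices, with variance parameters $\operatorname{tr}V$ and $K\|V\|$. By (7) and Bernstein's inequality, it is $O_\prec(1)$.

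Fix $t\in(0,\eta)$. Let $K_0=\lceil KN^{-t}\rceil$, and let $\phi_a$ contain the first $K_0$ functions evaluated at $X_a$. Bernstein's inequality gives

$$\sum_aV_{aa}(\phi_a\phi_a^t-I)\prec N^{-\eta/2}.$$

The sum $\sum_{a\ne b}V_{ab}\phi_a\phi_b^t$ is four times the average, over all subsets $\mathcal I$ of $\{1,\dots,N\}$, of

$$M_{\mathcal I}=\sum_{a\in\mathcal I}\phi_av_a^tZ_{\mathcal I},\qquad Z_{\mathcal I}=\sum_{b\notin\mathcal I}v_b\phi_b^t.$$

As before, $Z_{\mathcal I}\prec1$. Given $Z_{\mathcal I}$, the squared norms of the summands of $M_{\mathcal I}$ and both variance parameters are $O(K_0\|V\|\|Z_{\mathcal I}\|^2)$. Hence $M_{\mathcal I}\prec N^{-t/2}$. These matrices are always bounded by a power of $N$, so Markov's inequality gives the same bound for their average.

On an overwhelming event, the leading $K_0\times K_0$ block of $\Phi^tV\Phi$ is therefore at least $I/2$. Split a unit vector $q=(q_0,q_1)$ after coordinate $K_0$. Then

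$$q^t(\Lambda+\Phi^tV\Phi)q\ge\tfrac12N^{-\bar st}\|q_1\|^2+\big(2^{-1/2}\|q_0\|-\|V^{1/2}\Phi\|\|q_1\|\big)_+^2.$$

If $4(1+\|V^{1/2}\Phi\|)\|q_1\|\le1$, the second term exceeds $0.1$. Otherwise the reciprocal of the first is $O_\prec(N^{\bar st})$. Since $t$ is arbitrary, the lemma follows. ∎

### A.2. Proof of Theorem 1

Let $h=\sum_{k>K}\theta_k\varphi_k$. Apply C-1 to the range $K<k\le\bar K$ and to dyadic blocks beyond $\bar K$. Since $s>1/2$, this gives $\sup h^2=O\{\bar K(\|h\|^2+\bar K^{-2s})\}$.

Dividing $\theta$ and $e$ by $S^{1/2}$, we may take $S=1$. Let $\theta^0$ be the first $K$ coordinates of $\theta$. Because $d_2\ge\epsilon^2K$ and $\|Ve\|\le\|We\|/\epsilon$,

$$\Lambda\theta^0\prec1,\quad\|h\|\le1,\quad\sup h^2=O(\bar K),\quad\|Ve\|^2\prec1/K,\quad\bar K\max_a(Ve)_a^2\le N^{-\eta/2}.\tag{11}$$

Put $\delta=\theta^0-\hat\theta$, $f=\Phi\delta+h(X)$ and $\omega=z-\theta^0$, where $h(X)$ has coordinates $h(X_a)$. Since $V\mathbf 1=0$,

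$$r=V(e+f),\qquad\Lambda\delta+\Phi^tr=\Lambda\theta^0,\qquad\omega=\Phi^tr-\delta,\qquad\ell=\|\delta\|^2+\|h\|^2.\tag{12}$$

*Step 1: reduction to a system.* Define

$$\psi=(\varphi_1,\dots,\varphi_K,\kappa h)^t,\qquad U=\begin{pmatrix}V^{1/2}\\ \kappa e^tV\end{pmatrix},\qquad D=\operatorname{diag}(\Lambda+\kappa I,1).$$

Let $u_a$ be the columns of $U$, and put $Z=\sum_au_a\psi(X_a)^t$. Conditions (8) follow from (7) and (11); in fact $\Omega\prec1/K$ and $\operatorname{tr}\Omega\le2/\epsilon$.

Let $Z_1$ be $Z$ with $\kappa$ replaced by one. Bernstein's inequality gives $Z_1\prec1$. Now

$$\delta=(\Lambda+\Phi^tV\Phi)^{-1}\{\Lambda\theta^0-\Phi^tVe-\Phi^tVh(X)\},$$

so Lemma 2 gives $\delta\prec1$. Applying $Z_1$ to $(\delta,1)$, and then $Z_1^t$ to $(V^{1/2}f,1)$, shows that

$$V^{1/2}f\prec1,\qquad e^tVf\prec1,\qquad h(X)^tr\prec1,\qquad r\prec K^{-1/2}.\tag{13}$$

The blocks of $G$ are $Q$, $-QZ^t$, $ZQ$ and $(I+ZD^{-1}Z^t)^{-1}$, where $Q=(D+Z^tZ)^{-1}$. The matrix $D+Z^tZ$ differs from $\operatorname{diag}(\Lambda+\Phi^tV\Phi,1)$ by $O_\prec(\kappa)$. Hence $G\prec1$ by Lemma 2.

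Set

$$b=(\Lambda\theta^0,\kappa^{-1};\,0,\kappa^{-1}),\qquad\xi^\circ=(\delta,\kappa^{-1};\,V^{1/2}f,\kappa^{-1}).$$

Subscripts 1 and 2 will denote the parts before and after the semicolon. Then $\psi(X_a)^t\xi_1^\circ=f_a$ and $U^t\xi_2^\circ=r$. By (12) and (13),

$$(\mathcal D+A)\xi^\circ-b=\kappa\,(\delta,\ h(X)^tr;\ 0,\ -e^tVf)\prec\kappa.$$

Therefore $\xi=Gb$ satisfies

$$\xi-\xi^\circ\prec\kappa,\qquad U^t\xi_2-r\prec\kappa K^{-1/2},\qquad\xi_1^t\Psi\xi_1-\ell\prec\kappa.\tag{14}$$

*Step 2: calibration.* We show that the numbers $x$ and $y$ of this system satisfy

$$y-1\prec\kappa,\qquad x-d_1\prec\kappa K.\tag{15}$$

Let $F_1(t)=\sum_{k\le K}(\Lambda_{kk}+\kappa+t)^{-1}$ and $F_2(t)=\operatorname{tr}\{V(I+tV)^{-1}\}$. The matrix $U^tU-V$ is nonnegative definite with trace $O_\prec(1/K)$. So Lemma 1 gives

$$x=F_1(y)+O_\prec(K\Delta),\qquad y=F_2(x)+O_\prec(\Delta).$$

Also $|F_2'|\le\operatorname{tr}V^2\prec1/K$, $F_2(d_1)=1$ and $F_1(1)=d_1+O(\kappa K)$. It follows that

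$$F_3(t)=K^{-1}F_1(t)\,[\,t-F_2\{F_1(t)\}]$$

is $O_\prec(\kappa)$ at both $t=y$ and $t=1$. Both points lie in $[0,2/\epsilon]$.

The function $F_1(t)F_2\{F_1(t)\}$ is nonincreasing, because $F_1$ decreases and $tF_2(t)$ increases. On $[0,2/\epsilon]$, the terms with $k\ge K/2$ show that $tF_1(t)/K$ has derivative at least $c\epsilon^2$. Thus $F_3'\ge c\epsilon^2$ there, and (15) follows. This step has not used $W\mathbf 1=0$.

*Step 3: the pseudo-observations.* The first $K$ coordinates of $\zeta$ are $\Lambda\theta^0-\{\Lambda+(\kappa+y)I\}\delta+O_\prec(\kappa)$. By (12) and (15), this is $\omega+O_\prec(\kappa)$. Restoring the scale, Lemma 1 gives, for fixed $v$,

$$v^t\omega\prec\kappa\|v\|S^{1/2}.\tag{16}$$

Next take two regular rules $i$ and $j$, possibly equal, with $K_i\le K_j$, and numbers $|t_k|\le1$. Apply Lemma 1 to their two systems, each with its own scaling, and to the matrix $T$ of the quadratic form $\sum_{k\le K_i}t_k\zeta^i_k\zeta^j_k$. Orthonormality gives

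$$\xi^t\mathcal S(T)\xi=\Big(\sum t_k\Big)\sum_a\{(u_a^i)^t\xi\}\{(u_a^j)^t\xi\}.$$

By (13) and (14),

$$\sum_{k\le K_i}t_k\omega_{ik}\omega_{jk}=\Big(\sum_{k\le K_i}t_k\Big)r_i^tr_j+O_\prec\{\kappa(S_iS_j)^{1/2}\}.\tag{17}$$

For a single rule, $\hat\theta_k-\theta_k=w_k\omega_k-(1-w_k)\theta_k$. So (16) and (17) give

$$\ell=B+d_2\|r\|^2+O_\prec(\kappa S).\tag{18}$$

*Step 4: the residuals.* Return to $S=1$, and put $M=U^t(I+x\Omega)^{-1}=(I+xU^tU)^{-1}U^t$. Then $M\prec K^{-1/2}$ and $U^t\xi_2=M(b_2-\zeta_2)$. Apply Lemma 1 on the second block, with $T=KM^tM$ and $v=Tb_2$. With (14), this yields

$$\|r\|^2=\|Mb_2\|^2+\ell\operatorname{tr}\{\Omega^2(I+x\Omega)^{-2}\}+O_\prec(\kappa/K).$$

We have $U^tb_2=Ve$, and (15) gives $xU^tU-d_1V\prec\kappa$. Hence $Mb_2=We+O_\prec(\kappa K^{-1/2})$.

Replacing $\Omega$ by $V$ changes the trace by $O_\prec(K^{-2})$, and its derivative in $x$ is $O_\prec(K^{-2})$. So it equals $\operatorname{tr}W^2+O_\prec(\kappa/K)$. Thus

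$$\|r\|^2=\|We\|^2+\ell\operatorname{tr}W^2+O_\prec(\kappa/K).$$

Substitute this in (18), and note that $d_2\operatorname{tr}W^2\le d_1\|W\|\le1-\epsilon$. We obtain $\ell-R\prec\kappa S$, which proves the theorem. ∎

### A.3. Proof of Theorem 2

Write $\rho=\rho_N$ and $\nu=\nu_N$. Take $\bar s=s$, $\eta<\eta_0/(2s)$ and $\bar K=K$.

*Upper bound.* We have $0\preceq M_1\preceq M_0\preceq I/\rho$ and $M_1(\Sigma+\rho I)M_1=M_1$. Also $\nu'=\operatorname{tr}M_1$ lies in $[\nu-1/\rho,\nu]$, so $\nu'=\nu\{1+O(1/K_*)\}$. For the rule (5),

$$d_1\le K\{s/(s+1)+\epsilon\}\le(1-\epsilon^{1/2})(1+3\epsilon)\rho\nu.$$

With (3) and C-3, these facts show that the rule is regular for large $N$. By (3) and a Riemann sum, uniformly over $\Theta$,

$$B\le L^2K^{-2s}\sim\frac{\rho}{2s+1},\qquad\frac{d_2}{\nu'}\sim\frac{2s\rho}{2s+1},\qquad d_2\operatorname{tr}W^2\le\frac{d_2}{\rho\nu'}\to\frac{2s}{2s+1}.$$

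For later use, let $e$ be centred normal with any covariance $\Sigma'$ such that $\Sigma'+\rho I\preceq\{1+o(1)\}(\Sigma+\rho I)$. Then $E\|We\|^2+\rho\operatorname{tr}W^2\le\{1+o(1)\}/\nu'$, and

$$ER\le\rho+\frac{B+\{1+o(1)\}d_2/\nu'-\rho}{1-d_2\operatorname{tr}W^2}\le\{1+o(1)\}\rho.\tag{19}$$

Moreover, $V\Sigma'V\preceq2W/(\epsilon^2\nu')$. The expected maximum of $N$ squared centred normal variables is at most $O(\log N)$ times their largest variance. Hence (4) gives

$$Ep^\circ=o(\rho).\tag{20}$$

In particular, $ES=O(\rho)$. Since $\Lambda\succeq K^{-\bar s}I/2$, the loss is always at most $S$ times a power of $N$. Applying Theorem 1 conditionally on $e$ now gives $E\ell\le\{1+o(1)\}\rho$.

The mean residual differs from $\mu$ by $\bar e+N^{-1}\sum h(X_a)+N^{-1}\mathbf 1^t\Phi\delta$. The second term has mean square at most $B/N$. The third has mean square $o(\rho)$, because $N^{-1}\Phi^t\mathbf 1\prec(K/N)^{1/2}\le N^{-\eta/2}$. This gives the upper bound for $m$.

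All these estimators are linear in $Y$. Their risks therefore depend on the error distribution only through its first two moments.

*Lower bound.* Let $\mu=0$ be known, and fix a small $t>0$. Take $W=M_0/\nu$ and $K=\lfloor(1-t^2)K_*\rfloor$, and let $w_k$ be $1-(k/K)^s$ truncated to $[\epsilon,1-t]$. Then

$$d_1/\nu=\{(1-t^2)(1-t^{1+1/s})+o(1)\}\rho.$$

This rule satisfies all of (4) except $W\mathbf 1=0$. With $\tau=\rho-d_1/\nu>0$, we have $V=\nu^{-1}(\Sigma+\tau I)^{-1}$.

Give $\theta^0$ the prior $N(0,\Gamma)$, where $\Gamma=\nu^{-1}(\Lambda+\kappa I)^{-1}$, and set the other coefficients to zero. Let $\Pi_u$ be the posterior covariance when the error covariance is $\Sigma+uI$, and put $M=\Phi\Gamma\Phi^t$. For the system of A.2 with $h=0$ and $e=0$, the block formula for $G$ gives

$$E\operatorname{tr}\Pi_\tau=x/\nu,\qquad E\operatorname{tr}(\Sigma+M+\tau I)^{-1}=\nu y.$$

By (15), these are $\rho-\tau+o(\rho)$ and $\nu\{1+o(1)\}$.

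It remains to remove $\tau$. For $0<u<\tau$, let $Q=(\Sigma+M+uI)^{-1}-(\Sigma+M+\tau I)^{-1}\succeq0$. Then $\Pi_\tau-\Pi_u=\Gamma\Phi^tQ\Phi\Gamma$, so

$$\operatorname{tr}(\Pi_\tau-\Pi_u)\le\|\Gamma\|\operatorname{tr}(QM)\le\|\Gamma\|\operatorname{tr}\{Q(\Sigma+M+uI)\}\le\tau\|\Gamma\|\operatorname{tr}(\Sigma+M+\tau I)^{-1}.$$

As $u\downarrow0$, $\Pi_u\to\Pi_0$, even if $\Sigma$ is singular. Since $\|\Gamma\|\le1/(\nu t)$, the Bayes risk satisfies

$$E\operatorname{tr}\Pi_0\ge\rho-\tau-\tau/t-o(\rho)\ge\{1-2t-2t^{1/s}-o(1)\}\rho.$$

By (3) and a Riemann sum, $\sum k^{2s}\Gamma_{kk}\le\{(1-t^2)^{2s+1}+o(1)\}L^2$, and each term is $O(1/K)$. Chernoff's bound then gives $\Pr(\theta\notin\Theta)\le\exp(-c_tK)$ for some $c_t>0$.

Projection on $\Theta$ does not increase the maximum risk, so we need only consider estimators of norm at most $L$. For these, the Cauchy–Schwarz inequality shows that $\{\theta\notin\Theta\}$ contributes $o(\rho)$ to the prior risk. The minimax risk is therefore at least $E\operatorname{tr}\Pi_0-o(\rho)$. Letting $t\downarrow0$ gives the lower bound. It also applies to estimating $m$, by Bessel's inequality. ∎

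### A.4. Proofs of Theorems 3 and 4

For $i\le j$, substitute $\theta_k=z_{jk}-\omega_{jk}$ for $k\le K_j$ to obtain

$$\ell_i-\ell_j=\|\hat\theta_i-z_j\|^2-\|\hat\theta_j-z_j\|^2+2(\hat\theta_i-\hat\theta_j)^t\omega_j.$$

The $k$th coordinate of $\hat\theta_i-\hat\theta_j$ is $(w_{ik}-w_{jk})\theta_k+w_{ik}\omega_{ik}-w_{jk}\omega_{jk}$. The first terms form a fixed vector of norm at most $B_i^{1/2}+B_j^{1/2}$. Hence (16) and (17) give

$$C_{ij}=(\ell_i+p_i)-(\ell_j+p_j)+O_\prec\{\kappa(S_i+S_j)\}.$$

By (12) and (13), $\{r_a-(Ve)_a\}^2\le V_{aa}\|V^{1/2}f\|^2\prec V_{aa}S$. So each rule satisfies

$$\{p^{1/2}-(p^\circ)^{1/2}\}^2\prec N^{-\eta/2}S.\tag{21}$$

Put $\ell_i'=\ell_i+p_i+\bar K^{-2s}$. Theorem 1 and (21) show that $S_i\le3\ell_i'$ on an overwhelming event. Because $\log n_0\le N^{o(1)}$, there is a single overwhelming event on which, with $t=N^{-c}$,

$$|C_{ij}-(\ell_i'-\ell_j')|\le t(\ell_i'+\ell_j')\qquad\text{for all }i,j.$$

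Let $i^*$ minimize $\ell_i'$. Then $\max_jC_{i^*j}\le2t\ell'_{i^*}$, and so $C_{\hat\imath i^*}\le2t\ell'_{i^*}$. It follows that $(1-t)\ell'_{\hat\imath}\le(1+3t)\ell'_{i^*}$. This proves Theorem 3.

For Theorem 4, C-3 follows from (3) and (6). Choose $\Sigma_0\in\mathcal C_N$ nearest to $\Sigma$, and grid values $s_0\le s$ and $L_0\ge L$ within $1/N$ of $s$ and $L$. Let $\rho_0$ be the corresponding solution of (2).

For $\rho\in[\rho_N/2,2\rho_N]$, these replacements change each side of $\rho\{\rho\nu(\rho)\}^{2s}=c_sL^2$ by a factor $1+o(1)$. Since $\rho\nu(\rho)$ is nondecreasing, $\rho_0\sim\rho_N$. Consequently $\Sigma_0+\rho_0I$ lies between $\{1-o(1)\}(\Sigma+\rho_NI)$ and $\{1+o(1)\}(\Sigma+\rho_NI)$.

By (6) and the first paragraph of the upper bound in A.3, the rule for $(\Sigma_0,s_0,L_0)$ is regular, so it is in the list. Its ellipsoid contains $\Theta$, and (19) and (20) apply to it with $\Sigma'=\Sigma$. Also $\bar K^{-2s}=O(\rho_N)$.

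By Theorems 1 and 3 and (21), on an overwhelming event,

$$\|\hat\theta_{\rm ad}-\theta\|^2\le\{1+o(1)\}R+3p^\circ+o(\rho_N),$$

where $R$ and $p^\circ$ refer to this rule. The right side has expectation at most $\{1+o(1)\}\rho_N$. Off that event the loss is at most $(N+L)^2$, which contributes $o(\rho_N)$. The matching lower bound is Theorem 2. ∎

## References

Atanasov, A., Zavatone-Veth, J. A. and Pehlevan, C. (2024). Risk and cross validation in ridge regression with correlated samples. arXiv:2408.04607.

Bayati, M., Erdogdu, M. A. and Montanari, A. (2013). Estimating LASSO risk and noise level. *Adv. Neural Inf. Process. Syst.* **26**.

Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* **49**, 1864–1903.

Brailovskaya, T. and van Handel, R. (2024). Universality and sharp matrix concentration inequalities. *Geom. Funct. Anal.* **34**, 1734–1838.

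Chen, K., Fan, J. and Jin, Z. (2008). Design-adaptive minimax local linear regression for longitudinal/clustered data. *Statist. Sinica* **18**, 515–534.

Comte, F. and Neubert, B. (2026). Adaptive nonparametric regression from repeated measurements under common noise. arXiv:2606.30000.

Donoho, D. L., Johnstone, I. M., Maleki, A. and Montanari, A. (2011). Compressed sensing over $\ell_p$-balls: minimax mean square error. *Proc. IEEE Int. Symp. Inform. Theory*.

Kulik, R. and Raimondo, M. (2009). Wavelet regression in random design with heteroscedastic dependent errors. *Ann. Statist.* **37**, 3396–3430.

Lin, X. and Carroll, R. J. (2000). Nonparametric function estimation for clustered data when the predictor is measured without/with error. *J. Amer. Statist. Assoc.* **95**, 520–534.

Maurer, A. (2012). Thermodynamics and concentration. *Bernoulli* **18**, 434–454.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission* **16**, 120–133.

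Ruckstuhl, A. F., Welsh, A. H. and Carroll, R. J. (2000). Nonparametric function estimation of the relationship between two repeatedly measured variables. *Statist. Sinica* **10**, 51–71.

Sollich, P. (1999). Learning curves for Gaussian processes. *Adv. Neural Inf. Process. Syst.* **11**.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12**, 389–434.

Wang, N. (2003). Marginal nonparametric kernel regression accounting for within-subject correlation. *Biometrika* **90**, 43–52.

Yang, Y. (2001). Nonparametric regression with dependent errors. *Bernoulli* **7**, 633–655.
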